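# Three points versus four: semidefinite coloring bounds for Hamming graphs and Borsuk's problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gvozdenović and Laurent replaced the second order semidefinite bounds for the (fractional) chromatic number by cheaper bounds $\psi$, $\psi_K$, $\Psi_\ell$, which use moments of at most three nodes, and tested this approach on Hamming graphs. We show that the loss on these graphs can be exponential. On the distance $d$ graph of the $n$-cube with $d\ge n/2$, the three-point bounds are at most $n+1$, and $\psi$ and $\Psi_\ell$ remain polynomial in $n$ when nonnegativity is added. In contrast, the second order bound $\psi^{(2)}$ is at least a fixed positive power of the fractional chromatic number on every binary Hamming graph. In particular, sums of squares of degree four prove the Frankl–Rödl theorem on a forbidden even distance, with the optimal exponent up to a constant factor.

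For diameter graphs of finite sets in $\mathbb R^N$, the bounds $\psi$, $\psi_K$, $\Psi_\ell$ are $O(N\log N)$. They respect Borsuk's bound $N+1$ when the set lies on a sphere of radius at most $1/\sqrt2$ times its diameter. On some such sets $\psi^{(2)}$ is $\exp(\Omega(\sqrt N))$.

## 1. Introduction

The Lovász theta number $\bar\vartheta(G)$ [15] is the first term of a hierarchy of semidefinite lower bounds
$$\bar\vartheta(G)=\psi^{(1)}(G)\le\psi^{(2)}(G)\le\dots\le\chi^*(G)\le\chi(G)$$
for the fractional chromatic number $\chi^*(G)$ and the chromatic number $\chi(G)$; see [9]. The second term has a variable for every set of at most four nodes, which makes it expensive. Gvozdenović and Laurent [10] therefore work with selected principal submatrices of the second order moment matrix. They obtain bounds $\psi$, $\psi_K$, $\Psi_\ell$, and versions $\psi_{\ge0}$, $\Psi_{\ell\ge0}$ with nonnegativity constraints. We call these the *three-point bounds*.

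One of the test families in [10] consists of the Hamming graphs $H(n,\mathcal D)$. Their nodes are the subsets of $[n]$, and $u,v$ are adjacent if $|u\triangle v|\in\mathcal D$. We write $H(n,d)$ when $\mathcal D=\{d\}$. A motivation for coloring these graphs is Borsuk's problem [17], which for finite sets asks whether every diameter graph in $\mathbb R^N$ is $(N+1)$-colorable. Kahn and Kalai [12] gave a negative answer, with chromatic number $\exp(\Omega(\sqrt N))$. For $n\le20$ the three-point bounds often improve considerably on $\bar\vartheta$ [10], and a three-point bound determines the stability number of $H(16,8)$ [4].

In this paper we study how large the three-point bounds can be on such graphs, and how much is gained by restoring the fourth point. For $n\ge4$ and even $d\ge n/2$, Theorems 3.1 and 3.6 give
$$\psi,\ \psi_K,\ \Psi_\ell\le n+1,\qquad \psi^{(2)}\ge\exp\big(10^{-6}(n-d)^2/n\big)\qquad\text{on }H(n,d).\tag{1.1}$$
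On these graphs $\psi_{\ge0}=O(n^2)$ and $\Psi_{\ell\ge0}=O(n^4)$. The exponent in (1.1) has the right order. More generally, Theorem 3.7 gives an absolute constant $c>0$ such that
$$\chi^*(G)^c\le\psi^{(2)}(G)\le\chi^*(G)\qquad\text{for every }G=H(n,\mathcal D).\tag{1.2}$$

Theorem 4.1 gives the corresponding separation for Borsuk's problem. On diameter graphs of finite sets in $\mathbb R^N$, the bounds $\psi$, $\psi_{\ge0}$, $\psi_K$, $\Psi_\ell$ are $O(N\log N)$. They are at most $N+1$ if the set lies on a sphere of radius at most $1/\sqrt2$ times its diameter, as the counterexamples in [2, 12] do. Yet $\psi^{(2)}$ reaches the growth rate of Kahn and Kalai within this class.

The exponential growth of $\chi^*(H(n,d))$, for even $d$ with $d/n$ bounded away from $0$ and $1$, is a theorem of Frankl and Rödl [5]. Our contribution is that the second order bound detects it. The closest earlier result we know is due to Kauers, O'Donnell, Tan and Zhou [13], who build on [1]. For fixed $0<\gamma\le1/4$ and even $d=(1-\gamma)n$, they show that sums of squares of degree $4\lceil1/(4\gamma)\rceil$ certify that stable sets of $H(n,d)$ have density $o(1)$. Their density bound is a negative power of $n$. In (1.1) the degree is four for every $\gamma$, and the bound is exponential for fixed $\gamma$. It certifies density $o(1)$ whenever $\gamma\sqrt n\to\infty$, which includes the vertex cover gap instances of [6].

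We use one inequality from [13], reproved as Lemma 3.2. The iteration in Lemma 3.5 is an increment argument in the spirit of [5]. Our upper bounds extend Lovász's inequality between $\bar\vartheta$ and the dimension of an orthogonal representation [15]. The idea of using traces of products of projectors as moments comes from the study of quantum graph parameters; see [8].

**Contents of the paper.** Section 2 defines the parameters and builds feasible three-point solutions from orthogonal representations. Section 3 treats Hamming graphs, and Section 4 treats diameter graphs.

**Notation.** We write $\|\cdot\|_F$ for the Frobenius norm and $X\succeq0$ when $X$ is positive semidefinite. Let $x$ be a vector indexed by subsets of $V$. We abbreviate $x_{\{h,i,j\}}$ to $x_{hij}$, allowing repeated indices. The linear functional $L_x$ acts on polynomials in commuting variables $f_i$ ($i\in V$). It sends a monomial to $x_I$, where $I$ indexes the variables occurring in that monomial. The Cartesian product $G_t=K_t\square G$ has nodes $ai$, with $a\in[t]$ a color and $i\in V(G)$.

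## 2. Graph parameters

**2.1. The bounds.** Let $G=(V,E)$. The moment matrix $M_r(x)=(x_{I\cup J})$ is indexed by the subsets of $V$ of size at most $r$. For a clique $K$, let $M_2(K;x)$ be the principal submatrix of $M_2(x)$ indexed by $\emptyset$, the singletons, and the sets $\{h,i\}$ with $h\in K$, $i\in V$. Write $M_2(h;x)$ when $K=\{h\}$. Consider the program
$$\min\ x_\emptyset\quad\text{s.t.}\quad x_i=1\ (i\in V),\quad x_I=0\ \text{ if $I$ contains an edge}.\tag{2.1}$$
The parameters of [9, 10] are obtained by adding a semidefinite constraint:

- $M_1(x)\succeq0$ gives $\bar\vartheta(G)$;
- $M_2(h;x)\succeq0$ for all $h\in V$ gives $\psi(G)$;
- $M_2(K;x)\succeq0$ gives $\psi_K(G)$;
- $M_2(x)\succeq0$ gives $\psi^{(2)}(G)$.

Laurent's bound $\ell(G)$ [14] is the maximum of $\sum_iy_i$ subject to $y_\emptyset=1$, $y_{ij}=0$ for $ij\in E$, and $M_2(h;y)\succeq0$ for all $h$. One always has $\ell(G_t)\le|V|$, and $\Psi_\ell(G)$ is the least $t$ for which equality holds. Requiring all variables to be nonnegative gives $\psi_{\ge0}$ and $\Psi_{\ell\ge0}$.

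By [9], $\omega\le\bar\vartheta\le\psi\le\Psi_\ell\le\chi$. For vertex-transitive $G$ we have $\chi^*(G)=|V|/\alpha(G)$, and $|V|/\psi^{(2)}(G)$ is the second order Lasserre bound for $\alpha(G)$, that is, the degree four sum-of-squares bound. Finally, a homomorphism $\varphi:G\to G'$ gives $\psi^{(2)}(G)\le\psi^{(2)}(G')$, by setting $x_I=x'_{\varphi(I)}$.

**2.2. Feasible solutions from orthogonal representations.** By an *orthogonal representation* of $G$ we mean real unit vectors $w_i$ ($i\in V$) whose inner products $g_{ij}=w_i^Tw_j$ vanish on edges. Put $P_i=w_iw_i^T$ and
$$x_{hij}:=\operatorname{Tr}(P_hP_iP_j)=g_{hi}g_{hj}g_{ij}.\tag{2.2}$$
This depends only on the set $\{h,i,j\}$. In particular $x_i=1$ and $x_{ij}=g_{ij}^2$.

**Lemma 2.1.** *Let $K$ be a clique of $G$. Then $\psi_K(G)\le\bar\vartheta(G)+|K|$. If $G$ has an orthogonal representation in $\mathbb R^t$, then $\psi_K(G)\le t$.*

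*Proof.* Take an optimal solution for $\bar\vartheta(G)$ and set all entries indexed by sets meeting $K$ to zero. For each $h\in K$, add the vector that is $1$ at $\emptyset$ and $\{h\}$, and $0$ elsewhere. The result is feasible for $\psi_K(G)$, which proves the first claim.

For the second claim use (2.2), with $x_\emptyset=t$ and $x_I=0$ for $|I|=4$. Since $P_hP_{h'}=0$ for distinct $h,h'\in K$, the matrix $M_2(K;x)$ is the Gram matrix of the identity matrix, the matrices $P_i$, and the matrices $P_hP_i$. ∎

**Proposition 2.2.** *Let $(w_i)$ be an orthogonal representation of $G$ and let $t\ge3$ be an integer. Assume that one of the following holds:*

- *(A) the vectors $w_i$ lie in $\mathbb R^t$;*
- *(B) some symmetric matrix $\Sigma$ satisfies $2\|\Sigma\|_F^2\le t$ and $w_i^T\Sigma w_i=1$ for all $i$.*

*Then:*

1. *$\Psi_\ell(G)\le t$.*
2. *If all $g_{ij}\ge0$, then $\psi_{\ge0}(G)\le t$.*
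3. *If all $g_{ij}\ge0$, and the positive integer $k$ satisfies $kg_{ij}\ge g_{hi}g_{hj}$ for all distinct $h,i,j$ with $g_{ij}\ne0$, then $\Psi_{\ell\ge0}(G)\le kt$.*

*Proof.* (1) Let $x$ be as in (2.2). Set $y_\emptyset=1$ and, symmetrically in the three nodes,
$$y_{\{ah,bi,cj\}}=\begin{cases}\dfrac{x_{hij}}t&\text{if }a=b=c,\\[2mm]\dfrac{x_{ij}-x_{hij}}{t(t-1)}&\text{if }a\ne b=c,\\[2mm]\dfrac{1-x_{hi}-x_{hj}-x_{ij}+2x_{hij}}{t(t-1)(t-2)}&\text{if $a,b,c$ are distinct.}\end{cases}\tag{2.3}$$
This definition is consistent when nodes are repeated. It gives $y_{\{bi,cj\}}=x_{ij}/t$ for $b=c$, and $y_{\{bi,cj\}}=(1-x_{ij})/(t(t-1))$ for $b\ne c$. Thus $y$ vanishes on the edges of $G_t$, and $\sum_{b,i}y_{\{bi\}}=|V|$.

Summing (2.3) over $a$ shows that $\sum_aL_y(f_{ah}q)=L_y(q)$ whenever $\deg q\le2$. Hence, for polynomials $p,q$ of degree at most one,
$$L_y\big((p+f_{ah}q)^2\big)=L_y\big(f_{ah}(p+q)^2\big)+\sum_{a'\ne a}L_y\big(f_{a'h}\,p^2\big).\tag{2.4}$$
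The left side is the quadratic form of $M_2(ah;y)$. In an expression $L_y(f_{ah}p^2)$, the constant term of $p$ may be replaced by the same multiple of $f_{ah}$. By (2.4) and symmetry in the colors, it therefore suffices to show that, for each $h$,
$$D:=\big(y_{\{1h,bi,cj\}}\big)_{bi,cj}\succeq0.$$

Fix $h$ and put $m=t-1$. Define
$$\bar w_i=w_i-g_{hi}w_h,\qquad \sigma_i=1-g_{hi}^2,\qquad R_{ij}=g_{hi}g_{hj}\,\bar w_i^T\bar w_j,\qquad Q_{ij}=(\bar w_i^T\bar w_j)^2.$$
Here $R$ is the Gram matrix of the vectors $g_{hi}\bar w_i$, and $Q$ is that of the matrices $\bar w_i\bar w_i^T$. For distinct $b,c\ne1$, the entries of $tD$ in positions $(1i,1j)$, $(1i,bj)$, $(bi,bj)$, $(bi,cj)$ are, respectively,
$$g_{hi}^2g_{hj}^2+R_{ij},\qquad\frac{g_{hi}^2\sigma_j-R_{ij}}m,\qquad\frac{Q_{ij}+R_{ij}}m,\qquad\frac{\sigma_i\sigma_j-Q_{ij}}{m(m-1)}.$$

Let $\pi_{1i}=g_{hi}^2$, and $\pi_{bi}=\sigma_i/m$ for $b\ne1$. Let $\Lambda$ be the Laplacian of the star on $[t]$ with center $1$. Let $\Pi$ be the orthogonal projector onto $\{z\in\mathbb R^t:z_1=0,\ \sum_bz_b=0\}$. Comparing entries gives
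$$tD=\pi\pi^T+\frac1m\,\Lambda\otimes R+\frac1{m-1}\,\Pi\otimes\Big(Q-\frac1m\sigma\sigma^T\Big).$$
Since $z^T\Lambda z=\sum_{b\ne1}(z_b-z_1)^2\ge z^T\Pi z$, it remains to prove
$$\sigma\sigma^T\preceq m\Big(\frac{m-1}mR+Q\Big).\tag{2.5}$$

In case (A), let $\Sigma$ be the identity matrix of order $t$. In both cases put $\beta=\Sigma w_h-w_h\in w_h^\perp$, and let $\Sigma'$ be the compression of $\Sigma$ to $w_h^\perp$. The equation $w_i^T\Sigma w_i=1$ reads
$$\sigma_i=2\beta^T(g_{hi}\bar w_i)+\operatorname{Tr}(\Sigma'\bar w_i\bar w_i^T).$$
By the Cauchy–Schwarz inequality, (2.5) holds with the outer factor $m$ replaced by
$$\frac{4m}{m-1}\|\beta\|^2+\|\Sigma'\|_F^2.$$
In case (A) this number equals $m$. In case (B) it is at most $\frac{2m}{m-1}(\|\Sigma\|_F^2-1)\le m$, because $\|\Sigma\|_F^2=1+2\|\beta\|^2+\|\Sigma'\|_F^2$. This proves (1).

(2) With $x_\emptyset=t$, the matrix $M_2(h;x)$ is a principal submatrix of $tM_2(1h;y)$. Moreover $x\ge0$.

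(3) We split each color into $k$ colors. Choose $\kappa:V\to[k]$ uniformly at random. For a set $I$ of at most three nodes $(a,\tau)i$ of $G_{kt}$, let $\bar I$ be the set of the corresponding nodes $ai$ of $G_t$, and put
$$y'_I=y_{\bar I}\cdot\Pr\big[\kappa(i)=\tau\text{ for all }(a,\tau)i\in I\big].$$
By the Schur product theorem, $y'$ is feasible for $\ell(G_{kt})$, and its value is $|V|$. Both properties survive averaging over all permutations of the $kt$ colors.

After averaging, entries involving at most two nodes of $G$ are nonnegative. An entry involving three distinct nodes $h,i,j$ is, up to renaming them, a positive multiple of one of
$$\frac{x_{hij}}{k^2},\qquad\frac{x_{ij}}k-\frac{x_{hij}}{k^2},\qquad1-\frac{x_{hi}+x_{hj}+x_{ij}}k+\frac{2x_{hij}}{k^2},$$
according as one, two or three colors occur. The first two numbers are nonnegative by assumption. The Gram determinant of $w_h,w_i,w_j$ is $1-x_{hi}-x_{hj}-x_{ij}+2x_{hij}\ge0$. So the third number is at least $(1-1/k)(1-2x_{hij}/k)\ge0$. ∎

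## 3. Bounds for Hamming graphs

**3.1. The three-point bounds.** For $d\ge n/2$ the graph $H(n,d)$ has a well-known orthogonal representation of small dimension. A variant of it is used for quantum colorings in [3].

**Theorem 3.1.** *Let $G=H(n,d)$ with $n\ge4$ and $n/2\le d\le n$. Then $\psi(G)$, $\Psi_\ell(G)$ and all $\psi_K(G)$ are at most $n+1$, and at most $n$ if $d=n/2$. Moreover,*
$$\psi_{\ge0}(G)\le\binom{n+2}2,\qquad\Psi_{\ell\ge0}(G)\le d^2\binom{n+2}2.$$

*Proof.* Let $\hat u\in\{\pm1\}^n$ be the sign vector of $u\subseteq[n]$, and put
$$w_u=(2d)^{-1/2}\big(\hat u,\sqrt{2d-n}\big).$$
Then $g_{uv}=1-|u\triangle v|/d$. This is an orthogonal representation in $\mathbb R^{n+1}$, and in $\mathbb R^n$ if $d=n/2$. Lemma 2.1 and Proposition 2.2(1) give the first claim.

The matrices $w_uw_u^T$ form an orthogonal representation in dimension $\binom{n+2}2$. Its inner products $g_{uv}^2$ are either zero or at least $d^{-2}$. Parts (2) and (3) of Proposition 2.2 apply with $k=d^2$. ∎

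The bound for $\Psi_\ell$ is attained by four of the instances computed in [10, Table 1].

| graph | $\psi(G)$ | $\Psi_\ell(G)$ | Theorem 3.1 |
|---|---|---|---|
| $H(10,6)$ | 10.4366 | 11 | 11 |
| $H(11,6)$ | 12 | 12 | 12 |
| $H(16,8)$ | 16 | 16 | 16 |
| $H(18,10)$ | 18.3076 | 19 | 19 |

*Table 1: Values from [10] and the upper bound of Theorem 3.1*

**3.2. Pair moments at a random distance.** Fix a feasible solution $x$ for $\psi^{(2)}(H(n,\mathcal D))$, with value $t$. By averaging, we may assume that $x$ is invariant under the permutations of $[n]$ and the switchings $u\mapsto u\triangle u_0$.

Set $L=L_x/t$ and $\mu=1/t$. On polynomials of degree at most two, $\langle p,q\rangle:=L(pq)$ is a positive semidefinite form. Let $\|\cdot\|$ be its seminorm. Since $\|1\|=1$,
$$L(p)^2\le\|p\|^2.\tag{3.1}$$
For $|u\triangle v|=r$ put
$$\nu_r:=L(f_uf_v)=\|f_uf_v\|^2.$$
Then $0\le\nu_r\le1$ by (3.1), and $\nu_d=0$ for $d\in\mathcal D$.

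We first bound binomial averages of $\nu_r$ from below. In Section 3.3 we show that $\nu_d=0$ forces $\nu_r$ to be small for all nearby $r$ of the same parity. The first step uses the degree four reverse hypercontractive inequality of [13].

**Lemma 3.2** ([13]). *Let $A_\xi,B_\eta$ be linear forms indexed by $\xi,\eta\in\{\pm1\}^J$. Let the pairs $(\xi_i,\eta_i)$ be independent, with $\mathbb E\xi_i=\mathbb E\eta_i=0$ and $\mathbb E\xi_i\eta_i=\rho$, where $|\rho|\le1/2$. Then*
$$\mathbb E\|A_\xi B_\eta\|^2\ge\|(\mathbb EA_\xi)(\mathbb EB_\eta)\|^2.$$

*Proof.* For one coordinate, write $A_\xi=A+\xi A'$ and $B_\eta=B+\eta B'$. The left side equals
$$\|AB\|^2+\|A'B'\|^2+\big(\|AB'\|^2+\|A'B\|^2+4\rho\langle AB',A'B\rangle\big),$$
which is at least $\|AB\|^2$. In general, apply this to the coordinates one at a time. ∎

For the indicator function of an actual set, estimates of the following kind are known [16]. Alternating Lemma 3.2 with (3.1) proves one without raising the degree.

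**Lemma 3.3.** *Let $0<\gamma\le1$, and let $X$ be binomial with parameters $n-1$ and $1-\gamma$. Then*
$$Y(\gamma):=\mathbb E\,\nu_{2\lceil X/2\rceil}\ge\mu^{2/\gamma}.$$

*Proof.* For $\xi\in\{\pm1\}^{n-1}$, let $f_\xi$ be the variable of the unique set of even size whose intersection with $[n-1]$ is $\{i:\xi_i=-1\}$. Then
$$Y(\gamma)=\mathbb E\,L(f_\xi f_\eta)=\mathbb E\|f_\xi f_\eta\|^2,$$
where the $(\xi_i,\eta_i)$ are independent pairs of uniform signs that agree with probability $\gamma$.

Suppose $\gamma\ge1/2$. Select each coordinate with probability $2\gamma-1$. Give $\xi$ and $\eta$ common uniform signs on the selected coordinates, and independent signs elsewhere. Conditionally on the selection and the common signs, $f_\xi$ and $f_\eta$ are independent with a common mean $A$, and $L(A)=\mu$. Hence $Y(\gamma)=\mathbb E\|A\|^2\ge\mu^2\ge\mu^{2/\gamma}$.

Suppose $\gamma<1/2$, and let $\gamma'=\min(2\gamma,1/2)$. Put each coordinate into a set $J$ with probability $2\gamma'$. Outside $J$, take opposite uniform signs. Inside $J$, let the signs agree with probability $\gamma/(2\gamma')\in[1/4,1/2]$. This generates the required distribution.

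Condition on $J$ and on the signs outside $J$, and let $A,B$ be the conditional means of $f_\xi,f_\eta$. Lemma 3.2 and (3.1) give
$$Y(\gamma)\ge\mathbb E\|AB\|^2\ge\big(\mathbb E\,L(AB)\big)^2=Y(\gamma')^2.$$
The last equality holds because independent signs inside $J$ give overall agreement probability $\gamma'$.

For $1/4\le\gamma<1/2$ we obtain $Y(\gamma)\ge\mu^4\ge\mu^{2/\gamma}$. For $\gamma<1/4$ we obtain $Y(\gamma)\ge Y(2\gamma)^2$, and the claim follows by induction. ∎

**3.3. Changing the distance.** A *configuration of type $(r,a,b)$* consists of nodes $u,v$ with $|u\triangle v|=r$, together with disjoint two-element sets $S_1,\dots,S_a,T_1,\dots,T_b\subseteq[n]$, each meeting $u\triangle v$ in exactly one element. Such a configuration exists whenever $a+b\le\min(r,n-r)$.

Let $A$ be the average of $f_{u'}$ over the $2^a$ nodes $u'$ obtained from $u$ by switching some of the sets $S_i$. Define $B$ in the same way from $v$ and the sets $T_i$. Put
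$$Z_r(a,b):=\|AB\|^2,\qquad z_r(m):=Z_r(m,m).$$
Any two configurations of the same type are related by switchings and a permutation, so these numbers are well defined.

The product $AB$ of type $(r,a+1,b)$ is the average of two products of type $(r,a,b)$. Thus $Z_r$ is nonincreasing in $a$, and likewise in $b$. All pairs $u',v'$ occurring in $AB$ are at distance exactly $r$, so $L(AB)=\nu_r$. Together with (3.1), this gives
$$\nu_r^2\le z_r(m)\le z_r(0)=\nu_r\le1.\tag{3.2}$$

The next lemma is the main step. If one more round of averaging barely lowers $z_r$, then the distance can be changed by two at little cost.

**Lemma 3.4.** *If $2m+2\le\min(r,n-r)$, then for both choices of sign*
$$z_{r\pm2}(m)\ge z_r(m)-16\big(z_r(m)-z_r(m+1)\big).$$

*Proof.* Write $z=z_r(m)$ and $\delta=z-z_r(m+1)$. Take a configuration of type $(r,m,m)$, with forms $A,B$. Its two-element sets leave at least two coordinates unused inside $u\triangle v$, and at least two outside.

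Choose distinct unused coordinates $i,j,k$ as follows. For the sign $+$, take $j$ inside $u\triangle v$ and $i,k$ outside. For the sign $-$, take $j$ outside and $i,k$ inside. Keeping the same two-element sets, let $A'$ be the form obtained from $u\triangle\{i,j\}$, and $B'$ the form obtained from $v\triangle\{j,k\}$.

Either replacement alone preserves the distance. Both together replace $u\triangle v$ by $u\triangle v\triangle\{i,k\}$. Hence
$$\|A'B\|^2=\|AB'\|^2=z,\qquad\|A'B'\|^2=z_{r\pm2}(m).$$

The product $\frac12(A+A')B$ has type $(r,m+1,m)$, so its squared seminorm is at least $z-\delta$. The parallelogram law gives $\|AB-A'B\|^2\le4\delta$, and similarly $\|AB-AB'\|^2\le4\delta$. Therefore $\|A'B-AB'\|^2\le16\delta$, and
$$\langle A'B',AB\rangle=L(AA'BB')=\langle A'B,AB'\rangle\ge z-8\delta.\tag{3.3}$$
Finally, $\|A'B'\|^2\ge2\langle A'B',AB\rangle-\|AB\|^2\ge z-16\delta$. ∎

**Lemma 3.5.** *Let $d\in\mathcal D$ and $s=\min(d,n-d)$. If $r\equiv d\pmod2$ and $|r-d|\le s/2$, then*
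$$\nu_r\le\exp\Big(\frac{|r-d|}4-\frac{\lfloor s/4\rfloor}{64}\Big).$$

*Proof.* Assume $\nu_r>0$, and let $M=\lfloor s/4\rfloor$. Every $r'$ between $r$ and $d$ satisfies $\min(r',n-r')\ge2M$. Start from the state $(r,M)$, whose value $z_r(M)$ is at least $\nu_r^2$. From a state $(r',m+1)$ proceed as follows.

- If $z_{r'}(m+1)<\frac{31}{32}z_{r'}(m)$, move to $(r',m)$. The value is multiplied by at least $32/31$.
- Otherwise move to $(r'\pm2,m)$, in the direction of $d$. By Lemma 3.4 the new value is at least $z_{r'}(m)/2\ge z_{r'}(m+1)/2$.

The value stays positive. Since $z_d(m)\le\nu_d=0$, the distance $d$ is never reached. So the process makes $M$ steps, and the number $k$ of steps of the second kind is at most $|r-d|/2$. The final value is at most $1$ by (3.2). Thus
$$\nu_r^2\le2^k(31/32)^{M-k}\le\exp(k-M/32).\qquad∎$$

**3.4. The second order bound.** We now compare the two estimates.

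**Theorem 3.6.** *If $\mathcal D\subseteq[n]$ contains an even number $d$, then*
$$\ln\psi^{(2)}(H(n,\mathcal D))\ge10^{-6}\,\frac{(n-d)\min(d,n-d)}n.$$

*Proof.* We may assume $d<n$. Keep the notation of Section 3.2, and let $s=\min(d,n-d)$ and $\gamma=1-d/n$. We claim that
$$\mu^{2/\gamma}\le3\exp(-s/120000).\tag{3.4}$$
For $s<800$ the right side exceeds $1$, so assume $s\ge800$.

Then $\lfloor s/4\rfloor\ge s/5$. Lemma 3.5 gives $\nu_r\le\exp(-s/640)$ for all even $r$ with $|r-d|\le s/160$.

Let $X$ be as in Lemma 3.3. Adding one more trial to $X$ gives a binomial variable $X'$ with mean $d$, and $|2\lceil X/2\rceil-X'|\le1$. Apply Chernoff's inequality to whichever of $X'$ and $n-X'$ has mean $s$. This gives
$$\Pr\big[\,|2\lceil X/2\rceil-d|>s/160\,\big]\le\Pr\big[\,|X'-d|>s/200\,\big]\le2\exp(-s/120000).$$
As all $\nu_r\le1$, Lemma 3.3 yields (3.4).

Taking logarithms, $2\ln t+\gamma\ln3\ge\gamma s/120000$. The graph has an edge, so $t\ge2$ and $\gamma\ln3\le2\ln t$. Hence $\ln t\ge\gamma s/480000$. ∎

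To treat all Hamming graphs at once, define
$$\phi(d)=\begin{cases}d\,(1+\ln(n/d))&\text{if }d\le n/2,\\(n-d)^2/n&\text{if }d>n/2,\end{cases}\qquad\Phi=1+\max\{\phi(d):d\in\mathcal D\text{ even}\},$$
where the maximum of the empty set is $0$.

**Theorem 3.7.** *There is an absolute constant $c_0>0$ such that, for every $G=H(n,\mathcal D)$ with $\emptyset\ne\mathcal D\subseteq[n]$,*
$$c_0\,\Phi\le\ln\psi^{(2)}(G)\le\ln\chi^*(G)\le34\,\Phi.$$
*In particular, (1.2) holds with $c=c_0/34$.*

*Proof.* We begin with the lower bound. Let $t=\psi^{(2)}(G)\ge2$. It suffices to show $\phi(d)=O(\ln t)$ for each even $d\in\mathcal D$. For $d>n/2$ this is Theorem 3.6. For $d\le n/2$, that theorem gives $d=O(\ln t)$, and the logarithmic factor comes from an eigenvalue estimate.

Let $W_k$ be the distance $k$ matrix of the cube. The relation $W_1W_k=(k+1)W_{k+1}+(n-k+1)W_{k-1}$ gives $k!\,W_k=p_k(W_1)$, where
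$$p_0=1,\qquad p_1(\lambda)=\lambda,\qquad p_{k+1}(\lambda)=\lambda p_k(\lambda)-k(n-k+1)p_{k-1}(\lambda).$$
Thus $p_d$ is the characteristic polynomial of a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries in $[0,\sqrt{dn}]$. Its roots lie in $[-2\sqrt{dn},2\sqrt{dn}]$. Since $d$ is even, $p_d\ge-(4\sqrt{dn})^d$ on $\mathbb R$.

The largest eigenvalue of $d!\,W_d$ is $d!\binom nd\ge(n/2)^d$. The theta number dominates Hoffman's bound $1-\lambda_{\max}/\lambda_{\min}$ [15], so
$$t\ge\bar\vartheta(H(n,d))\ge\big(n/(64d)\big)^{d/2}.$$
Consequently $\phi(d)\le2\ln t+(1+\ln64)\,d=O(\ln t)$.

For the upper bound, let $d_1$ be the largest even element of $\mathcal D$ with $d_1\le n/2$, and let $d_2$ be the smallest with $d_2>n/2$. Consider the following three sets of nodes, omitting the second or third if $d_1$ or $d_2$ does not exist.

- The nodes of even size have density $1/2$ and avoid odd distances.
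- A maximal code with minimum distance greater than $d_1$ has density at least $\big(\sum_{k\le d_1}\binom nk\big)^{-1}\ge\exp(-\phi(d_1))$.
- The nodes of size less than $d_2/2$ avoid all distances $\ge d_2$, and have density at least $\exp(-2\phi(d_2)-33)$.

The last estimate is trivial for $n<16$. For $n\ge16$, sum the standard inequality
$$2^{-n}\binom nk\ge(2n)^{-1/2}\exp\big(-(n-2k)^2/n\big)$$
over the $\lceil\sqrt n\rceil$ largest integers $k<d_2/2$. Each of them satisfies $0\le n-2k\le n-d_2+4\sqrt n$.

Apply independent random switchings to these sets and intersect them. The result is stable in $G$, and its expected density is at least $\exp(-34\Phi)$. Since $\chi^*(G)=2^n/\alpha(G)$, the upper bound follows. ∎

## 4. Bounds for diameter graphs

Let $S\subseteq\mathbb R^N$ be finite, with $|S|\ge2$. Its *diameter graph* joins two points of $S$ when their Euclidean distance equals $\operatorname{diam}S$.

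**Theorem 4.1.** *Let $N\ge2$, let $G$ be the diameter graph of a finite set $S\subseteq\mathbb R^N$, and put $t_N=3(N+2)\lceil\log_2(N+1)\rceil$.*

1. *If $S$ lies on a sphere of radius at most $\operatorname{diam}S/\sqrt2$, then $\psi(G)$, $\psi_{\ge0}(G)$, $\Psi_\ell(G)$ and all $\psi_K(G)$ are at most $N+1$. If $S$ is moreover a two-distance set, then also $\Psi_{\ell\ge0}(G)\le N+1$.*
2. *For arbitrary $S$, we have $\bar\vartheta(G)\le N+1$ and $\psi_K(G)\le2N+2$, and the bounds $\psi(G)$, $\psi_{\ge0}(G)$, $\Psi_\ell(G)$ are at most $t_N$. If $S\subseteq\{0,1\}^N$, then $\Psi_{\ell\ge0}(G)\le2Nt_N$.*
3. *For every $N\ge6$, some $S\subseteq\{0,1\}^N$ lies on a sphere as in (1) and satisfies $\psi^{(2)}(G)\ge\exp(10^{-7}\sqrt N)$.*

*Proof.* In (1) and (2), scale $S=\{p_i:i\in V\}$ to have diameter $1$, and put $q_{ij}=1-\|p_i-p_j\|^2$. These numbers lie in $[0,1]$ and vanish on edges.

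(1) Let the sphere have center $0$ and radius $\rho\le1/\sqrt2$. The vectors $w_i=(\sqrt2\,p_i,\sqrt{1-2\rho^2})\in\mathbb R^{N+1}$ have inner products $q_{ij}$. Apply Lemma 2.1 and Proposition 2.2. For a two-distance set, the numbers $q_{ij}$ with $i\ne j$ take at most one nonzero value, so we may take $k=1$.

(2) By Jung's theorem [11], we may translate $S$ so that $\|p_i\|^2\le N/(2N+2)$ for all $i$. Then $\alpha_i:=1-2\|p_i\|^2$ lies in $[1/(N+1),1]$, and
$$q_{ij}=\tfrac12(\alpha_i+\alpha_j)+2p_i^Tp_j.$$
In particular, $(q_{ij})$ has rank at most $N+2$. Define
$$c_{ij}=\frac{2\sqrt{\alpha_i\alpha_j}}{\alpha_i+\alpha_j},\qquad g_{ij}=c_{ij}q_{ij}=\sqrt{\alpha_i\alpha_j}\Big(1+\frac{4p_i^Tp_j}{\alpha_i+\alpha_j}\Big).\tag{4.1}$$
The Cauchy matrix $(1/(\alpha_i+\alpha_j))$ is positive semidefinite. Hence $(g_{ij})$ is the Gram matrix of an orthogonal representation $(w_i)$ with nonnegative inner products.

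By (4.1), the matrix with entries $g_{ij}/((N+1)\sqrt{\alpha_i\alpha_j})$ stays positive semidefinite when $1/(N+1)$ is subtracted from every entry. Its diagonal entries are at most $1$. Raising them to $1$ gives a feasible solution for $\bar\vartheta(G)$ with $x_\emptyset=N+1$. Since $|K|\le\bar\vartheta(G)$, Lemma 2.1 gives $\psi_K(G)\le2N+2$.

Next we arrange condition (B). Let $W=\sum_i\lambda_iw_iw_i^T$ be the matrix of least Frobenius norm in the convex hull of the $w_iw_i^T$. Minimality gives $w_i^TWw_i\ge\|W\|_F^2$ for all $i$.

Partition $V$ into at most $\lceil\log_2(N+1)\rceil$ classes $U$, on each of which $\alpha_i$ varies by a factor of at most two. Within a class, $c_{ij}^2\ge8/9$. The symmetric matrix $(\sqrt{\lambda_i\lambda_j}\,q_{ij})_{i,j\in U}$ has rank at most $N+2$ and trace $\lambda(U):=\sum_{i\in U}\lambda_i$. Its squared Frobenius norm is therefore at least $\lambda(U)^2/(N+2)$, and
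$$\|W\|_F^2=\sum_{i,j}\lambda_i\lambda_jg_{ij}^2\ge\frac89\sum_U\frac{\lambda(U)^2}{N+2}\ge\frac8{3t_N}.$$
Thus $\Sigma=W/\|W\|_F^2$ satisfies $2\|\Sigma\|_F^2\le t_N$, and $\theta_i:=1/(w_i^T\Sigma w_i)$ lies in $(0,1]$.

Let $w_i'=(\sqrt{\theta_i}\,w_i,\sqrt{1-\theta_i}\,e_i)$, where $(e_i)$ is the standard basis of $\mathbb R^V$, and extend $\Sigma$ by zeros. This orthogonal representation satisfies (B), with inner products $g'_{ij}=\sqrt{\theta_i\theta_j}\,g_{ij}\ge0$ for $i\ne j$. Proposition 2.2 gives the bound $t_N$.

If the original set lies in $\{0,1\}^N$, then every nonzero $q_{ij}$ is at least $1/N$. For distinct $h,i,j$ with $g'_{ij}\ne0$,
$$\frac{g'_{hi}g'_{hj}}{g'_{ij}}\le N\,\frac{c_{hi}c_{hj}}{c_{ij}}=N\,\frac{2\alpha_h(\alpha_i+\alpha_j)}{(\alpha_h+\alpha_i)(\alpha_h+\alpha_j)}\le2N.$$
So Proposition 2.2(3) applies with $k=2N$.

(3) We use cut vectors, as Kahn and Kalai do [12]. Let $n$ be the largest multiple of $4$ with $\binom n2\le N$. Then $n\ge4$ and $n+4>\sqrt{2N}$, so $n\ge\sqrt{N/2}$.

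Let $S\subseteq\{0,1\}^{\binom n2}$ consist of the incidence vectors of the cuts of $K_n$. The cuts defined by $u,v\subseteq[n]$ have squared distance $r(n-r)$, where $r=|u\triangle v|$. Hence $(\operatorname{diam}S)^2=n^2/4$, and mapping $u$ to its cut is a homomorphism $H(n,n/2)\to G$. Theorem 3.6 gives
$$\ln\psi^{(2)}(G)\ge10^{-6}n/4\ge10^{-7}\sqrt N.$$
The squared distance from each point of $S$ to $(\frac12,\dots,\frac12)$ is $n(n-1)/8\le(\operatorname{diam}S)^2/2$. Finally, pad the points and the center with zeros to reach dimension $N$. ∎

The regular simplex attains the bound $N+1$ in (1). Part (1) also shows that none of the five three-point bounds exceeds $N+1$ on Bondarenko's two-distance counterexamples [2].

**Remarks.** The constants in Section 3 have not been optimized, and the separation in (1.1) appears only for very large $n$. It says nothing new about $\psi^{(2)}$ in the range $n\le20$ of [10]. The block-diagonalization for quadruples in [7] reduces the second order program for a Hamming graph to size polynomial in $n$, so small cases could be studied numerically.

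We do not know whether the sphere condition in Theorem 4.1(1) can be dropped, or whether $\Psi_{\ell\ge0}$ can exceed $N+1$ on a diameter graph in $\mathbb R^N$.
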